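# Control Energy versus Safety Probability: An Exact Law for Matched Noise and Geometric Bounds for Underactuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic control barrier functions trade control effort against the probability of safety, but they do not reveal the best possible trade-off. We determine it over a finite horizon, with effort measured by the energy $\int|u|^2dt$, for nonlinear control-affine systems whose noise is matched to the input ($gg^\top=\sigma\sigma^\top$). Every controller defines a sequential test for the drift of a Brownian motion, of level at most the uncontrolled safety probability $p_0$. Conversely, every such test yields a controller that does at least as well, up to an arbitrarily small extra energy. In particular, the best safety probability with energy at most $E$ on every path is exactly $\Phi(\Phi^{-1}(p_0)+\sqrt E)$, where $\Phi$ is the normal distribution function, whatever the dimension, the relative degree or the shape of the safe set. For underactuated systems on compact safe sets, we bound the asymptotic slope of this law by control-to-noise ratios that do not involve the drift. For nondegenerate noise, the upper and lower bounds coincide for all but countably many levels of the safety function.

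## I. INTRODUCTION

Control barrier functions enforce a state constraint through an inequality on the input [2]. Under Brownian noise, two kinds of guarantees are available. Supermartingale conditions give lower bounds on the safety probability with moderate inputs [7], [19], [20], [23]. Stochastic reciprocal control barrier functions (SRCBFs) give safety with probability one, with inputs that blow up at the boundary [10], [24], [25]. The authors of [28] observed that saturation can destroy the benefit of SRCBFs. They proposed stochastic control barrier functions (SCBFs), including a high-order version, as a compromise between effort and safety. Their work raises the question of which compromises are possible at all.

Some related problems have exact answers. Necessary and sufficient barrier conditions for verifying a fixed elliptic system are given in [30]. For matched noise, the almost surely safe control of least *mean* energy is Doob's transform [11], [12], [16], and the authors of [29] ask when a given input matrix can reproduce this transform. Such a control has unbounded energy, so these results do not say what can be achieved with a finite supply. An exact relation between energy and a normal quantile is derived in [3] for linear systems with a terminal half-space constraint. For small noise, minimal escape probabilities are described asymptotically by a differential game [13].

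The closest general bound comes from robust reinforcement learning. The authors of [18] show, in discrete time, that an adaptive perturbation of Gaussian noise with norm at most $\rho$ moves the normal quantile of any probability by at most $\rho$. They show that the bound is attained for a specially constructed system. One would expect it to be loose for a typical nonlinear system with a path constraint. We show that in continuous time it is always attained.

### A. Contributions

Let $\beta(E)$ be the normal quantile of the best safety probability on $[0,T]$ among controls with energy at most $E$ on every path. Our results are as follows.

- For matched noise, we prove that safe control is equivalent to sequential testing, up to an arbitrarily small rounding of the energy (Theorem III.4). This describes the joint law of safety and energy, and the system enters only through its uncontrolled safety probability.
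- In the same setting, we obtain the exact law $\beta(E)=\beta(0)+\sqrt E$ (Theorem III.5) and the best energy tail of an almost surely safe control (Corollary III.7). We give an explicit optimal feedback when the uncontrolled safety probability is smooth (Proposition III.9).
- For compact safe sets, we bound the limit of $\beta(E)/\sqrt E$ in terms of the input and noise fields alone. For nondegenerate noise, this identifies the limit for all but countably many levels of the safety function (Theorem III.12). For constant input and noise matrices of any rank, we determine $\beta(E)$ up to an additive constant, provided the uncontrolled safety probability is positive (Corollary III.14).

All constraints in this paper are on energy. We do not treat a fixed bound on the amplitude of the input.

### Notation

We write $\Phi$ for the standard normal distribution function, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$, and $\mathcal N(a,b)$ for the normal law with mean $a$ and variance $b$. The symbol $\preceq$ denotes the order of symmetric matrices, and $\dagger$ denotes the pseudoinverse. The facts from stochastic calculus that we use can be found in [21].

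## II. PRELIMINARY AND PROBLEM DEFINITION

### A. System Description

Consider the system
$$dX_t=(f(X_t)+g(X_t)u_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=\xi\in\mathbb R^n, \tag{1}$$
where $u_t\in\mathbb R^m$ and $W$ is a $d$-dimensional Brownian motion. A nominal feedback may be included in $f$, in which case $u$ is the intervention of a safety filter. The generator for $u=0$ is denoted by $\mathcal A$.

**Assumption II.1.** The map $f$ is locally Lipschitz, $g$ and $\sigma$ are smooth, and all three have linear growth.

**Definition II.2 (Control).** A control is a progressively measurable process $u$, on a filtered probability space for which $W$ is a Brownian motion, such that $J_t:=\int_0^t|u_s|^2ds$ is almost surely finite for every $t$.

The pair $(u,W)$ determines a unique solution of (1). The filtration may be larger than that of $W$, so our upper bounds cover all randomized controllers with memory.

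**Definition II.3 (Matched noise).** The noise is matched if $gg^\top=\sigma\sigma^\top$ on $\mathbb R^n$.

After scaling $u$, this covers white noise added to the input, at any relative degree. If only $gg^\top\preceq\sigma\sigma^\top$ holds, then $g=\sigma\sigma^\dagger g$ and $\|\sigma^\dagger g\|\le1$. The same is true with $g$ and $\sigma$ interchanged.

### B. Set Invariance and Control Effort

Let $h$ be smooth with $h(\xi)>0$, and put $\mathcal C=\{h\ge0\}$ and $\mathcal C^\circ=\{h>0\}$. Let $\tau$ be the exit time of $X$ from $\mathcal C^\circ$. Fix $T\in(0,\infty)$ and write $J=J_T$.

**Definition II.4 (Safety index).** For $E\ge0$, set
$$p(E)=\sup\{\mathbb P[\tau>T]:\ J\le E\text{ a.s.}\},\qquad \beta(E)=\Phi^{-1}(p(E)),\qquad p_0=p(0).$$

Switching a control off when its energy reaches $E$ changes nothing on $\{J\le E\}$. Every control therefore satisfies
$$p(E)\ge\mathbb P[\tau>T]-\mathbb P[J>E]. \tag{2}$$

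### C. Problem Definition

**Problem II.5 (Effort–safety trade-off).** Find the best joint laws of $(\mathbf 1_{\{\tau>T\}},J)$ that controls can produce. In particular, find $p(E)$ and a control that attains it.

## III. OPTIMAL TRADE-OFFS BETWEEN EFFORT AND SAFETY

We first recall the tools from hypothesis testing and illustrate their role with an example. We then treat matched noise and, finally, underactuated systems.

### A. Change of Measure and Sequential Tests

Suppose that $d\mathbb P'/d\mathbb P=e^{\Gamma-\rho^2/2}$, where $\Gamma\sim\mathcal N(0,\rho^2)$ under $\mathbb P$. The Neyman–Pearson lemma states that every event $A$ satisfies
$$\Phi^{-1}(\mathbb P'[A])\le\Phi^{-1}(\mathbb P[A])+\rho, \tag{3}$$
with equality for $A=\{\Gamma>c\}$.

For a progressively measurable drift $w$ of bounded energy, let $\mathbb P^w$ have density $\exp(\int_0^Tw\cdot dW-\frac12\int_0^T|w|^2dt)$ with respect to $\mathbb P$. Under $\mathbb P^w$, the process $W-\int w\,dt$ is a Brownian motion. The next lemma is the continuous-time form of the bound in [18].

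**Lemma III.1.** If $\int_0^T|w|^2dt\le\rho^2$ a.s. and $A\in\mathscr F_T$, then each of $\Phi^{-1}(\mathbb P[A])$ and $\Phi^{-1}(\mathbb P^w[A])$ is at most the other plus $\rho$.

*Proof.* Take an independent standard normal variable $G$ and put
$$\Gamma=\int_0^Tw\cdot dW+\Big(\rho^2-\int_0^T|w|^2dt\Big)^{1/2}G .$$
Novikov's criterion gives $\mathbb Ee^{\lambda\Gamma-\lambda^2\rho^2/2}=1$ for all real $\lambda$, so $\Gamma\sim\mathcal N(0,\rho^2)$. The density $e^{\Gamma-\rho^2/2}$ induces $\mathbb P^w$ on $\mathscr F_T$. Apply (3) to $A$ and to its complement. ∎

**Definition III.2 (Sequential test).** A test consists of a scalar Brownian motion $B$ on a filtered probability space, an a.s. finite stopping time $S$, and a decision $D\in\{0,1\}$ that is measurable at time $S$. Its level is $\mathbb E[De^{-B_S-S/2}]$.

Here an observer watches $Z_s=B_s+s$ until time $S$ and announces a drift if $D=1$. The power of the test is $\mathbb P[D=1]$. By Girsanov's theorem, the level is the probability that the same rule announces a drift when there is none.

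### B. A Motivating Example

Take $dX=u\,dt+dW$ and $h(x)=x$. The uncontrolled safety probability from $(t,x)$ is $q(t,x)=2\Phi(x/\sqrt{T-t})-1$. The almost surely safe control of least mean energy is $u=\partial_x\log q$ [12]. Like an SRCBF controller, it grows as $1/x$ at the boundary. Itô's formula gives
$$\log q(t,X_t)=\log p_0+\int_0^tu\,dW+\tfrac12J_t .$$
The left side is negative before $T$ and tends to zero at $T$. If energy is used as the clock, $J$ is therefore the first time at which $B_s+s/2$ reaches $\log(1/p_0)$. This is the duration of Wald's one-sided test [27].

For $p_0=1/2$, the mean energy is only $2\log2$, but $J$ exceeds $22.6$ with probability about $1.2\times10^{-3}$. A test of the same level with fixed duration $22.6$ has power $\Phi(\sqrt{22.6})\approx1-10^{-6}$. We now show that this test also comes from a controller.

### C. Systems with Matched Noise

The basic step uses Bass's construction for the Skorokhod embedding [6].

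**Lemma III.3.** Let $Y$ be a Brownian motion, and let $M_t=M_0+\int_0^tH\cdot dY$ take values in $[0,1]$, with $M_T\in\{0,1\}$. Let $\Delta>0$ and let $\theta\le T$ be a stopping time. Let $\psi:\mathbb R\to[0,1]$ be nondecreasing and nonconstant, possibly depending measurably on $\mathscr F_\theta$, with mean $M_\theta$ under $\mathcal N(0,\Delta)$. Then there are a stopping time $\theta'\in[\theta,T]$ and a progressively measurable $v$ such that, almost surely,
$$\int_\theta^{\theta'}|v|^2dt=\Delta,\qquad M_{\theta'}=\psi(\zeta),\qquad\text{where }\zeta=\int_\theta^{\theta'}v\cdot dY .$$
Given $\mathscr F_\theta$, the law of $\zeta$ is $\mathcal N(0,\Delta)$.

*Proof.* For $s<\Delta$, let $F(s,z)$ be the mean of $\psi$ under $\mathcal N(z,\Delta-s)$. Then $F$ is smooth, $F_s+\frac12F_{zz}=0$ and $F_z>0$. The map $F(s,\cdot)$ sends $\mathbb R$ onto the open interval $I=(\psi(-\infty),\psi(\infty))\subset(0,1)$. Denote its inverse by $z(s,\cdot)$.

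Along each path, solve the ordinary differential equation
$$\dot s_t=|v_t|^2,\quad s_\theta=0,\qquad\text{where}\quad v_t=\frac{H_t}{F_z(s_t,z_t)},\quad z_t=z(s_t,M_t).$$
The right side is $|H_t|^2$ times a smooth function of $(s_t,M_t)$. There is thus a unique adapted solution up to the time $\theta'$ at which $(s_t,M_t)$ leaves $[0,\Delta)\times I$. Since $M_T\notin I$, we have $\theta'\le T$.

We have $z_\theta=0$, and Itô's formula gives
$$dz_t=v_t\cdot dY_t-\frac{F_s+\frac12F_{zz}}{F_z^3}|H_t|^2dt=v_t\cdot dY_t .$$
The quadratic variation of $z_t$ is $s_t\le\Delta$, so $z_t$ has a finite limit $\zeta$ at $\theta'$. If $s_{\theta'}<\Delta$, then $M_{\theta'}=F(s_{\theta'},\zeta)\in I$, contrary to the definition of $\theta'$. Hence $s_{\theta'}=\Delta$.

It follows that $\mathbb E[e^{\lambda\zeta-\lambda^2\Delta/2}\mid\mathscr F_\theta]=1$ for all real $\lambda$, which gives the law of $\zeta$. In particular, $\zeta$ is almost surely a continuity point of $\psi$. Therefore $M_{\theta'}=\lim F(s_t,z_t)=\psi(\zeta)$. ∎

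For $\Delta>0$, let $S_\Delta$ be the smallest positive multiple of $\Delta$ that is at least $S$. Thus $S_\Delta\le S+\Delta$.

**Theorem III.4 (Controls and tests).**

(i) Suppose $gg^\top\preceq\sigma\sigma^\top$. For every control, there is a test of level at most $p_0$ such that $(D,S)$ has the law of $(\mathbf 1_{\{\tau>T\}},J)$.

(ii) Suppose $gg^\top\succeq\sigma\sigma^\top$. For every test of level at most $p_0$ and every $\Delta>0$, there are a control and a pair $(D',S')$ with the law of $(D,S_\Delta)$ such that
$$\mathbf 1_{\{\tau>T\}}\ge D'\quad\text{and}\quad J\le S'\qquad\text{a.s.}$$

Both statements hold for matched noise.

*Proof.* (i) Put $v=\sigma^\dagger g(X)u$, so that $\sigma v=gu$ and $|v|\le|u|$. Add an independent scalar Brownian motion $W'$. Set $\bar v=(|u|^2-|v|^2)^{1/2}$ on $[0,T]$ and $\bar v=1$ afterwards, and define
$$R_t=\int_0^{t\wedge T}v\cdot dW+\int_0^t\bar v\,dW'.$$
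By the Dambis–Dubins–Schwarz theorem, $R_t=B_{\langle R\rangle_t}$ for a Brownian motion $B$ in the time-changed filtration. In that filtration, $S=\langle R\rangle_T=J$ is a stopping time, and $D=\mathbf 1_{\{\tau>T\}}$ is measurable at time $S$.

If $J$ is bounded, the density $e^{-R_T-J/2}$ turns $W+\int v\,dt$ into a Brownian motion. The state solves the uncontrolled equation driven by this process, so the level is $p_0$. In general, apply this to the control switched off at energy $k$. We obtain $\mathbb E[De^{-R_T-J/2};\,J<k]\le p_0$, and we let $k\to\infty$.

(ii) We simulate the test stage by stage, keeping the uncontrolled safety probability above the conditional level of the test.

*Step 1: discretizing the test.* Put $N=S_\Delta/\Delta$. For $j\ge1$, let $O_j=(\zeta_j,e_j)$, where $\zeta_j=Z_{j\Delta}-Z_{(j-1)\Delta}$, and where $e_j=D$ if $N\le j$ and $e_j=*$ otherwise. Let $P_1$ be the law of the sequence $(O_j)$. Let $P_0$ be the law whose density with respect to $P_1$ on the first $j$ terms is $e^{-Z_{j\Delta}+j\Delta/2}$. It exists by Kolmogorov's extension theorem.

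Given the past $o=(O_1,\dots,O_{j-1})$, the variable $\zeta_j$ has law $\mathcal N(0,\Delta)$ under $P_0$, and the likelihood ratio $dP_1/dP_0$ of $O_j$ is $e^{\zeta_j-\Delta/2}$. Define the $P_0$-martingale
$$\pi_j=P_0[e_i=1\text{ for some }i\mid O_1,\dots,O_j].$$
By optional sampling,
$$\pi_0=\sum_{j\ge1}\mathbb E[De^{-B_{j\Delta}-j\Delta/2};\,N=j]=\mathbb E[De^{-B_S-S/2}]\le p_0 .$$

Conditional quantile functions provide nondecreasing maps $\psi_o,\chi_o:\mathbb R\to[0,1]$, measurable in $o$, with the following properties. The map $\psi_o$ carries $\mathcal N(0,\Delta)$ to the $P_0$-law of $\pi_j$ given $o$. The map $\chi_o$ carries $\mathcal N(\Delta,\Delta)$ to the $P_1$-law of $\pi_j$ given $o$.

For every $c$, the set $\{\psi_o>c\}$ is a right half-line, possibly empty or all of $\mathbb R$. Its $\mathcal N(0,\Delta)$-measure is $P_0[\pi_j>c\mid o]$. By (3) and its equality case, its $\mathcal N(\Delta,\Delta)$-measure is at least $P_1[\pi_j>c\mid o]$, which is the measure of the half-line $\{\chi_o>c\}$. Hence
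$$\chi_o\le\psi_o\quad\text{almost everywhere.} \tag{4}$$

*Step 2: simulating the test.* Let $\mathbb P$ carry a Brownian motion $Y$ and an independent sequence of independent uniform seeds, known at time zero. Let $X$ solve the uncontrolled equation driven by $Y$. Martingale representation gives
$$M_t:=\mathbb P[\tau>T\mid\mathscr F_t]=p_0+\int_0^tH\cdot dY .$$
We construct stopping times $0=\theta_0\le\theta_1\le\dots\le T$, a drift $v$, and simulated observations, again denoted by $O_j$, such that
$$M_{\theta_j}\ge\pi_j. \tag{5}$$
This holds for $j=0$.

Suppose that $j-1$ stages are complete, with observations $o$ and no decision yet. The mean of $\psi_o$ under $\mathcal N(0,\Delta)$ is $\pi_{j-1}\le M_{\theta_{j-1}}$. Take the smallest $\lambda\in[0,1]$ for which $\psi=\lambda+(1-\lambda)\psi_o$ has mean $M_{\theta_{j-1}}$.

If $\psi$ is nonconstant, Lemma III.3 provides $\theta_j$, the drift $v$ on $(\theta_{j-1},\theta_j]$, and its stochastic integral $\hat\zeta_j$. If $\psi$ is constant, put $\theta_j=\theta_{j-1}$ and draw $\hat\zeta_j\sim\mathcal N(\Delta,\Delta)$ with an unused seed. In both cases $M_{\theta_j}=\psi(\hat\zeta_j)$. With another unused seed, draw $O_j$ from its $P_1$-conditional law given $o$ and given $\pi_j=\chi_o(\hat\zeta_j)$.

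Once a decision appears, at stage $N$, put $v=0$ and $\theta_j=\theta_N$ from then on. Any later observations are drawn directly from their $P_1$-conditional laws.

Let $\mathbb P_j$ be the Girsanov measure, relative to $Y$, of the drift $v\mathbf 1_{[0,\theta_j]}$. It is equivalent to $\mathbb P$. Under $\mathbb P_j$, the variable $\hat\zeta_j$ has law $\mathcal N(\Delta,\Delta)$ given $\mathscr F_{\theta_{j-1}}$. The density does not involve unused seeds, so they remain uniform and independent. By induction, $(O_1,\dots,O_j)$ has its $P_1$-law under $\mathbb P_j$, and $\pi_j=\chi_o(\hat\zeta_j)$ almost surely on $\{j\le N\}$. Since $\psi\ge\psi_o$, (4) gives (5) for $j\le N$.

*Step 3: the control.* The measures $\mathbb P_k$, $k\ge j$, agree on $\{N\le j\}$ and give this event probability $P_1[N\le j]$, which tends to one. They therefore converge in total variation to a probability $\mathbb Q\ll\mathbb P$, under which $N<\infty$.

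The process $W=Y-\int v\,dt$ coincides on $\{N\le j\}$ with a $\mathbb P_j$-Brownian motion of the same filtration. Letting $j\to\infty$ shows that $W$ is a Brownian motion under $\mathbb Q$. Thus $X$ solves (1) with $u=g^\dagger\sigma(X)v$, and $J\le N\Delta$.

If $e_N=1$, then $\pi_N=1$. By (5), $M_{\theta_N}=1$, so $\tau>T$ almost surely. Take $D'=e_N$ and $S'=N\Delta$. ∎

**Theorem III.5 (Exact trade-off).** Let $\eta>0$. If $gg^\top=\eta^2\sigma\sigma^\top$, then for every $E\ge0$,
$$p(E)=\Phi\big(\Phi^{-1}(p_0)+\eta\sqrt E\big). \tag{6}$$
The supremum is attained. Its value is unchanged if only bounded controls adapted to $W$ are allowed, with no prescribed bound. If the matrix equality is replaced by $\preceq$ or $\succeq$, then (6) holds with $\le$ or $\ge$, respectively.

*Proof.* Replacing $(g,u)$ by $(g/\eta,\eta u)$ reduces the claim to $\eta=1$. For the upper bound, apply Lemma III.1 with $w=-\sigma^\dagger g(X)u$, for which $\mathbb P^w[\tau>T]=p_0$.

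For the lower bound, we may assume $E>0$ and $0<p_0<1$. The test with $S=E$ and $D=\mathbf 1\{Z_E>-\sqrt E\,\Phi^{-1}(p_0)\}$ has level $p_0$ and power $\Phi(\Phi^{-1}(p_0)+\sqrt E)$. Apply Theorem III.4(ii) with $\Delta=E$.

This construction has one stage, so $v$ is a functional of $Y$ alone. Divide $[0,T]$ into $2^k$ equal intervals. Let $v^k$ vanish on the first interval and equal, on each later one, the average of $v$ over the preceding interval. Then $v^k$ is bounded, has energy at most $E$, and converges to $v$ in $L^2[0,T]$ almost surely. The Girsanov densities converge in probability and all have mean one, so they converge in $L^1$. Finally, the equation $Y=W+\int v^k(Y)dt$ can be solved interval by interval. The resulting controls are adapted to $W$, and their safety probabilities tend to the right side of (6). ∎

**Remark III.6.** The argument applies to any event $A$ of Brownian paths with $0<\mathbb P[A]<1$. Lemma III.3 represents $A$ as a half-space $\{\int v\cdot dY>c\}$ with an adapted direction of unit energy. Forgetting that the shift is adapted recovers the Gaussian isoperimetric inequality [8]. The quantile $\Phi^{-1}(M_t)$ also appears in earlier stochastic proofs of Gaussian inequalities [5], [14], [26].

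Theorem III.4 also identifies almost surely safe controls with tests of power one. The classical iterated-logarithm arguments for such tests [15], [22] give the following result, where $\ell(E)=\sqrt{2\log\log E}$.

**Corollary III.7.** Let the noise be matched, let $0<p_0<1$ and let $0<\varepsilon<1$. There is a control with $\mathbb P[\tau>T]=1$ and
$$\mathbb P[J>E]\le\Phi\big(-\sqrt E+(1+\varepsilon)\ell(E)\big)\quad\text{for all large }E.$$
No such control exists if $1+\varepsilon$ is replaced by $1-\varepsilon$.

*Proof.* Let $D=1$, and let $S$ be the first time that $Z_s\ge c+(1+\varepsilon/2)\sqrt s\,\ell(s+3)$. The level is the probability that a driftless Brownian motion crosses this boundary. By the law of the iterated logarithm, it is at most $p_0$ for large $c$. Theorem III.4(ii) with $\Delta=1$ gives $\mathbb P[J>E]\le\mathbb P[S>E-1]$. The latter is at most the probability that $Z_{E-1}$ lies below the boundary, which yields the claim.

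Conversely, suppose that the bound holds with $1-\varepsilon$, and put $a_k=(1-\varepsilon)\ell(k)$. Take the test from Theorem III.4(i), and define $P_0$ as in Step 1 with $\Delta=1$. For large integers $k$,
$$P_0[N>k,\ Z_k\ge(a_k+1)\sqrt k]\le e^{k/2-(a_k+1)\sqrt k}\,e^{-(\sqrt k-a_k)^2/2}\le e^{-\sqrt k}.$$
Under $P_0$, the inequality $Z_k\ge(a_k+1)\sqrt k$ holds infinitely often. The Borel–Cantelli lemma therefore gives $P_0[N<\infty]=1$. Since $D=1$, the level equals one, a contradiction. ∎

By (2), this single controller has safety index at least $\sqrt E-(1+\varepsilon)\ell(E)$ when it is cut off at any large budget $E$. Almost-sure safety is thus compatible with nearly optimal behavior under an unknown energy limit.

### D. Feedback Design via Barrier Functions

**Definition III.8 (Nominal barrier).** A smooth function $q:[0,T)\times\mathcal C^\circ\to[0,1]$ is a nominal barrier if

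(i) $\partial_tq+\mathcal Aq\ge0$;

(ii) for $u=0$, almost surely on $\{\tau\le T\}$, we have $q(t,X_t)\to0$ as $t\uparrow\tau$.

**Proposition III.9.** Let the noise be matched, and let $q$ be a nominal barrier with $0<q(0,\xi)<1$. Put $b=\Phi^{-1}(q)$ and apply
$$u_t=r_t\,g^\top\nabla b(t,X_t),\qquad \dot r_t=-\tfrac12|\sigma^\top\nabla b(t,X_t)|^2r_t,\qquad r_0=\sqrt E. \tag{7}$$
Switch the control off at the time $\bar\tau$, the minimum of $\tau$, $T$ and the first time that $q(t,X_t)\in\{0,1\}$. The closed loop has a unique strong solution, $J\le E$, and
$$\mathbb P[\tau>T]\ge\Phi\big(\Phi^{-1}(q(0,\xi))+\sqrt E\big).$$

*Proof.* The coefficients are locally Lipschitz before $\bar\tau$. Moreover, $J_t=E-r_t^2\le E$, so the solution does not explode and continues past $\bar\tau$. By Girsanov's theorem, its law is equivalent to the uncontrolled law. Hence condition (ii) also holds in closed loop.

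Write $a=\sigma^\top\nabla b$ and $y_t=b(t,X_t)+r_t$. By Itô's formula and (i), the drift of $b(t,X_t)$ is at least $(\frac12b+r)|a|^2$. Thus $y$ has drift at least $\frac12y|a|^2$ and martingale part $\int a\cdot dW$. It follows that $\Phi(y_t)$ is a bounded local submartingale on $[0,\bar\tau)$. Its limit at $\bar\tau$ has mean at least $\Phi(y_0)$.

It remains to show that this limit vanishes on $\{\tau\le T\}$. If $q$ reaches one before $\tau\wedge T$, it stays there, being a local submartingale with values in $[0,1]$. By (ii), this almost surely does not happen on $\{\tau\le T\}$. On that event we therefore have $q\to0$ at $\bar\tau$. Since $r$ is bounded, $\Phi(y_t)\to0$. ∎

**Remark III.10.** Suppose that the uncontrolled safety probability $q(t,x)=\mathbb P_x[\tau>T-t]$ is smooth. Before $\tau\wedge T$, the process $q(t,X_t)$ equals the continuous martingale $\mathbb P[\tau>T\mid\mathscr F_t]$, so $q$ is a nominal barrier. By (6), the feedback (7) is then optimal, and it requires only a linear Kolmogorov equation.

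Existing certificates can also be used. If $c=\sup_{\mathcal C}h<\infty$ and $\mathcal Ah\ge-kh$ on $\mathcal C$ with $k\ge0$, then $q=e^{-k(T-t)}h/c$ is a nominal barrier. For $k=0$, an extra energy $E$ raises the SCBF bound $h(\xi)/c$ of [28] to $\Phi(\Phi^{-1}(h(\xi)/c)+\sqrt E)$. The factor $r_t/r_0$ also occurs, as a discount, in the game of [26].

### E. Underactuated Systems

We now drop the matching condition. A unit vector $\nu$ is a *normal* of a compact set $K$ at $x\in K$ if $x$ is a nearest point of $K$ to $x+s\nu$ for some $s>0$. Equivalently, for some $\lambda>0$,
$$\nu\cdot(z-x)\le\lambda|z-x|^2\qquad\text{for all }z\in K. \tag{8}$$

**Definition III.11 (Control-to-noise ratio).** Let $\eta(K)\in[0,\infty]$ be the supremum of the numbers $\eta\ge0$ such that
$$|g(x)^\top\nu|\ge\eta\,|\sigma(x)^\top\nu|\qquad\text{for all normals }(x,\nu)\text{ of }K .$$
Call $K$ *transversal* if $|g(x)^\top\nu|$ is bounded away from zero over its normals. With $\sup\emptyset=0$, set
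$$\eta_-=\sup\{\eta(K):\ \xi\in K\subset\mathcal C^\circ,\ K\text{ compact and transversal}\},$$
$$\eta_+=\sup\{\eta(K):\ \xi\in K\subset\mathcal C,\ K\text{ compact}\}.$$

For a smooth set, transversality means that its defining function has relative degree one on the boundary. Neither $\eta_-$ nor $\eta_+$ depends on $f$ or $T$.

**Theorem III.12.**

(i) Let $0<\eta<\eta_-$. There are a constant $c$ and a switching feedback, with a strong solution, such that $\tau=\infty$ a.s. and $\mathbb E\exp(\eta^2J_t/2)\le e^{ct}$ for all $t$. Hence $\liminf_{E\to\infty}\beta(E)/\sqrt E\ge\eta$.

(ii) Let $\mathcal C$ be compact and $\eta>\eta_+$. There is a constant $c$ such that $\beta(E)\le\eta\sqrt E+c$ for all $E$.

(iii) Let $\mathcal C$ be compact and $\sigma\sigma^\top$ positive definite on $\mathcal C$. Replace $h$ by $h-s$. For all but countably many $s\in[0,h(\xi))$,
$$\lim_{E\to\infty}\frac{\beta(E)}{\sqrt E}=\eta_-=\eta_+ .$$
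This number is also the supremum of the $\eta>0$ for which some control satisfies $\mathbb P[\tau>T]=1$ and $\mathbb E\exp(\eta^2J/2)<\infty$.

*Proof.* (i) Choose a transversal $K$ with $\xi\in K\subset\mathcal C^\circ$, and a number $\eta'$ with $\eta<\eta'<\eta(K)$. Then $|g^\top\nu|^2-\eta'^2|\sigma^\top\nu|^2$ has a positive lower bound over the normals of $K$. Let $d_K$ be the distance to $K$. We claim that there are $\varepsilon_0,\delta,\kappa>0$ such that $\{d_K\le2\delta\}\subset\mathcal C^\circ$ and
$$|g(x)^\top\nu|^2\ge\eta'^2\big(|\sigma(x)^\top\nu|^2+\varepsilon_0\big),\qquad \nu=\frac{x-y}{|x-y|}, \tag{9}$$
whenever $y\in K$, $\delta\le|x-y|\le2\delta$ and $|x-y|\le d_K(x)+\kappa$.

Indeed, if $y$ is a nearest point to $x$, then $\nu$ is a normal at $y$. For small $\delta$ and $\varepsilon_0$, uniform continuity then gives (9) with $2\varepsilon_0$ in place of $\varepsilon_0$. Compactness gives $\kappa$.

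Choose $\varepsilon>0$ with $(1-2\varepsilon)\eta'^2\ge\eta^2$. Let $\gamma$ be smooth and nondecreasing on $[0,2\delta)$, zero on $[0,\delta]$, and equal to $-\varepsilon^{-1}\log(2\delta-s)$ for $s$ near $2\delta$. Then $\gamma''\le\varepsilon\gamma'^2+\text{const}$. For an anchor $y\in K$, define
$$V=\gamma(|x-y|),\qquad \mu=\gamma'^2\big(|\sigma^\top\nu|^2+\varepsilon_0\big),\qquad u=-\gamma'\,\frac{|\sigma^\top\nu|^2+\varepsilon_0}{|g^\top\nu|^2}\,g^\top\nu,$$
with $\mu=0$ and $u=0$ when $|x-y|\le\delta$. For constants $c',c$ independent of $y$,
$$\nabla V\cdot gu=-\mu,\qquad \eta'^2|u|^2\le\mu,\qquad |\sigma^\top\nabla V|^2\le\mu,$$
$$\mathcal AV\le\tfrac\varepsilon2\mu+c'(1+\gamma')\le\varepsilon\mu+c.$$

Start with $y=\xi$. Whenever $|X_t-y|$ reaches $d_K(X_t)+\kappa$, replace $y$ by the lexicographically first nearest point of $K$. This keeps (9) valid and does not increase $V$. The state moves by at least $\kappa/2$ between switches, and the control is bounded while $V$ is bounded. The strong solution therefore exists, with no accumulation of switches, until $V$ blows up.

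Put $a=\sigma^\top\nabla V$. Since $V_0=0$, Itô's formula gives
$$V_t+\tfrac12\eta^2J_t-ct\ \le\ V_t+(\tfrac12-\varepsilon)\int_0^t\mu\,ds-ct\ \le\ \int_0^ta\cdot dW-\tfrac12\int_0^t|a|^2ds .$$
The exponential of the right side is a nonnegative local martingale. Hence $V$ reaches $k$ by time $t$ with probability at most $e^{ct-k}$. So $V$ never blows up, and $X$ stays in $\{d_K<2\delta\}\subset\mathcal C^\circ$. Taking exponentials and expectations gives the moment bound. By (2), $1-p(E)\le e^{cT-\eta^2E/2}$, which gives the last claim.

(ii) We construct a drift $w$ with $|w|\le\eta|u|+L$ that is likely to push the state out of $\mathcal C$, and then apply Lemma III.1.

*Step 1: a finite chain of escape regions.* A *cap* is a set $U\cap\{\varphi>0\}$, where $U$ is an open ball and $\varphi$ is a smooth function satisfying
$$\eta|\sigma^\top\nabla\varphi|>|g^\top\nabla\varphi|\quad\text{on }\overline U. \tag{10}$$
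Its *rim* is the compact set $\partial U\cap\{\varphi\ge0\}$. Put $G_0=\mathbb R^n\setminus\mathcal C$. Let $G_{j+1}$ be the union of $G_j$ and all caps whose rims lie in $G_j$. These sets are open and increasing, so $K=\mathbb R^n\setminus\bigcup_jG_j$ is a compact subset of $\mathcal C$.

Suppose that $\xi\in K$. Then $\eta(K)<\eta$, so some normal $(x,\nu)$ of $K$ satisfies $|g(x)^\top\nu|<\eta|\sigma(x)^\top\nu|$. With $\lambda$ as in (8), take
$$\varphi(z)=\nu\cdot(z-x)-(\lambda+1)|z-x|^2+r^2/2,\qquad U=\{|z-x|<r\}.$$
Condition (10) holds for small $r$. By (8), $\varphi\le-r^2/2$ on $K\cap\partial U$. The rim thus avoids $K$, and by compactness it lies in some $G_j$. Then $x\in G_{j+1}$, contradicting $x\in K$. Hence $\xi\in G_j$ for some $j$.

*Step 2: following the chain.* We prove the following by induction on $j$. For every compact $\Lambda\subset G_j$, every $t\in(0,T]$ and every $\varepsilon>0$, there is a constant $L$ with this property: for every control of bounded energy and every stopping time $\theta\le T-t$, some drift $w$ on $[\theta,\theta+t]$ satisfies $|w|\le\eta|u|+L$ and
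$$\mathbb P^w\big[X_\theta\in\Lambda,\ X_s\in\mathcal C\text{ for all }s\in[\theta,\theta+t]\big]\le\varepsilon, \tag{11}$$
however $w$ is extended to $[0,T]$ with bounded energy.

For $j=0$, take $w=0$. For $j\ge1$, write $\Lambda$ as a finite union of compact sets $\Lambda_0\subset G_{j-1}$ and $\Lambda_1,\dots,\Lambda_k$. Here each $\Lambda_i$ with $i\ge1$ lies in a cap $U_i\cap\{\varphi_i>0\}$ whose rim is in $G_{j-1}$.

If $X_\theta\notin\Lambda\setminus\Lambda_0$, put $\theta'=\theta$. Otherwise take the first $i$ with $X_\theta\in\Lambda_i$, and use
$$w=(\eta|u|+L)\frac{\sigma^\top\nabla\varphi_i}{|\sigma^\top\nabla\varphi_i|}$$
until $\theta'$, the minimum of $\theta+t/2$ and the exit time from the cap.

By (10), the drift of $\varphi_i(X)$ under $\mathbb P^w$ is at least $\alpha=c_1L-c_2$, and its quadratic variation grows at rate at most $c_3$. The process starts above some $c_4$ and is bounded by $c_5$. These positive constants depend only on the finitely many caps and sets $\Lambda_i$.

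For $\alpha>0$, the process $e^{-2\alpha\varphi_i(X)/c_3}$ is a supermartingale on $[\theta,\theta']$. So $\varphi_i(X)$ reaches zero by time $\theta'$ with probability at most $e^{-2\alpha c_4/c_3}$. Dynkin's formula also bounds the mean of $\theta'-\theta$ by $c_5/\alpha$. For large $L$, the probability that $X_\theta\in\Lambda\setminus\Lambda_0$ and $X_{\theta'}$ is not on the rim is therefore at most $\varepsilon/2$.

Apply the induction hypothesis at $\theta'$, with $t/2$ and $\varepsilon/2$, to the union of $\Lambda_0$ and the rims. Taking the larger of the two constants $L$ proves (11).

*Step 3: conclusion.* Take $\Lambda=\{\xi\}$, $\theta=0$, $t=T$ and $\varepsilon=1/2$. If $J\le E$, then $\|w\|_{L^2}\le\eta\sqrt E+L\sqrt T$ and $\mathbb P^w[\tau>T]\le1/2$. Lemma III.1 gives $\beta(E)\le\eta\sqrt E+L\sqrt T$.

(iii) For nondegenerate noise, the ratios $\eta(K)$ are uniformly bounded, and $\eta(K)>0$ implies transversality. Write $\eta_\pm(s)$ for the constants of $h-s$. For $s<s'$, we have $\{h\ge s'\}\subset\{h>s\}$, so
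$$\eta_+(s')\le\eta_-(s)\le\eta_+(s).$$
Thus $\eta_-(s)=\eta_+(s)$ at every continuity point of the monotone function $\eta_+$. The limit now follows from (i) and (ii). When the common value is zero, we also use $\beta(E)\ge\beta(0)>-\infty$, which holds because a nondegenerate diffusion stays in a small ball with positive probability.

Finally, by (2), an almost surely safe control with $\mathbb E\exp(\eta^2J/2)<\infty$ forces $\liminf\beta(E)/\sqrt E\ge\eta$. Together with (i), this proves the last statement. ∎

**Remark III.13.** The condition on normals is the discriminating-domain condition of [9] for the driftless game $\dot x=gu+\sigma w$ with $|u|\le1$ and $|w|\le\eta$. The anchor rule is a form of extremal aiming [17]. A relation between almost-sure viability and deterministic games was established for smooth sets in [4]. In Theorem III.12, the game determines the exchange rate between energy and safety.

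**Corollary III.14.** Let $\mathcal C$ be compact.

(i) Suppose that $g$ and $\sigma\ne0$ are constant, and let $\eta=\min\{|g^\top\nu|/|\sigma^\top\nu|:\sigma^\top\nu\ne0\}$. Then for some $c$ and all $E$,
$$\beta(0)+\eta\sqrt E\le\beta(E)\le c+\eta\sqrt E .$$

(ii) Suppose that $g^\top\nabla h=0$ on $\mathcal C$, and that $\sigma^\top\nabla h\ne0$ on $\{0\le h\le h(\xi)\}$. Then $\mathbb P[\tau>T]$ is bounded away from one over all controls.

(iii) Suppose that the columns of $g$ and their iterated Lie brackets span $\mathbb R^n$ at $\xi$. Then $\eta_->0$, for every $f$ and $\sigma$.

*Proof.* (i) The minimum exists, as one sees by minimizing $|g^\top\nu|^2/(|g^\top\nu|^2+|\sigma^\top\nu|^2)$ over unit vectors orthogonal to $\ker g^\top\cap\ker\sigma^\top$. Since $gg^\top\succeq\eta^2\sigma\sigma^\top$, the lower bound follows from Theorem III.5. It is trivial if $\eta=0$.

For a minimizer $\nu$, take $w=(\eta|u|+L)\sigma^\top\nu/|\sigma^\top\nu|$. Under $\mathbb P^w$, the drift of $\nu\cdot X$ is at least $L|\sigma^\top\nu|-\text{const}$ while $X\in\mathcal C$. For large $L$, Dynkin's formula gives $\mathbb P^w[\tau>T]\le1/2$. Apply Lemma III.1.

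(ii) Choose $s>0$ such that $\sigma^\top\nabla h\neq0$ on $\{0\le h\le h(\xi)+s\}$. Use $w=-L\sigma^\top\nabla h/|\sigma^\top\nabla h|$ until $h(X)$ leaves $(0,h(\xi)+s)$. The input does not enter the drift of $\varphi=h(\xi)+s-h$. The estimates of Step 2 therefore give $\mathbb P^w[\tau>T]\le1/2$ for an $L$ independent of the control. By Lemma III.1, $\mathbb P[\tau>T]\le\Phi(L\sqrt T)$.

(iii) Let $\mathcal R(t)$ be the set reached from $\xi$ at time $t$ by $\dot y=g(y)u$ with $|u|\le1$. By Filippov's theorem, its graph over $[0,s]$ is compact. By the Chow–Rashevskii theorem, $\xi$ is an interior point of $\mathcal R(s)$ for every $s>0$ [1]. Define the compact set
$$K=\{y+z:\ 0\le t\le s,\ y\in\mathcal R(t),\ |z|\le\kappa(s-t)\}.$$
Choose $s$ so small that, for all $\kappa\le1$, this set lies in a ball inside $\mathcal C^\circ$ on which $g$ has Lipschitz constant at most $1/(2s)$. Then choose $\kappa\in(0,1]$ so that the closed ball of radius $\kappa s$ about $\xi$ is interior to $\mathcal R(s)\subset K$.

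Let $\nu$ be a normal at $x=y(t)+z$, where $y(\cdot)$ is a trajectory as above. Since $x$ is not interior to $K$, we have $t>0$. For small $r>0$, the point $y(t-r)+z+\kappa r\nu$ belongs to $K$. By (8),
$$\kappa r\le\nu\cdot(y(t)-y(t-r))+O(r^2).$$
Letting $r\to0$ gives $|g(y(t))^\top\nu|\ge\kappa$. Since $|z|\le\kappa s$, we obtain $|g(x)^\top\nu|\ge\kappa/2$. Thus $K$ is transversal, and $\eta(K)>0$ because $\sigma$ is bounded on $K$. ∎

## IV. EXAMPLES

The first two examples are the models simulated in [28]. The third evaluates the slope in Theorem III.12.

### A. Example 1

In the cruise control model, a force $u$ acts on a vehicle of mass $M$. The noise intensity is $\sigma_1>0$ on the velocity and $\sigma_2$ on the headway. We extend the drag linearly outside the operating range, so that Assumption II.1 holds.

If $\sigma_2=0$, Theorem III.5 applies with $\eta=1/(M\sigma_1)$. The least energy that raises the safety probability from $p_0>0$ to $p\in(p_0,1)$ is
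$$E=M^2\sigma_1^2\big(\Phi^{-1}(p)-\Phi^{-1}(p_0)\big)^2 .$$
The formula is the same for a time-headway constraint, which has relative degree one, and for a pure distance constraint, which has relative degree two. If $\sigma_2>0$, it remains a lower bound on the energy budget of every controller.

### B. Example 2

Consider a differential-drive vehicle in a disk, with noise of intensity $\sigma>0$ on both position coordinates. Suppose first that the speed $v>0$ is fixed, so that the constraint has relative degree two. The velocity vector then acts on the position as a control of energy $v^2T$. By Theorem III.5, every steering law satisfies
$$\mathbb P[\tau>T]\le\Phi\big(\Phi^{-1}(p_B)+v\sqrt T/\sigma\big)<1,$$
where $p_B$ is the safety probability at zero speed. No high-order barrier can exceed this bound, however large the turning rate.

If the speed is a second input, the input fields are bracket generating. Apply Corollary III.14(iii) and Theorem III.12(i) to a small closed ball about the initial state. They give almost-sure safety for all time, with a finite exponential moment of the energy on each finite horizon. This holds although no input can cancel the sideways noise.

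### C. Example 3

Let $dX=(f(X)-Xu)\,dt+dW$ in $\mathbb R^n$, with a single input and $\xi=0$. Let $\mathcal C$ be compact with $\nabla h\ne0$ on $\{h=0\}$, and let $r_*$ be the distance from the origin to $\{h=0\}$.

A centered ball of radius $r<r_*$ has ratio $r$, so $\eta_-\ge r_*$. Every compact $K\subset\mathcal C$ that contains the origin has a boundary point of norm at most $r_*$. It has normals at points arbitrarily near that point, so $\eta_+\le r_*$. Hence $\beta(E)/\sqrt E\to r_*$ for every drift and every dimension.

## V. CONCLUSION

For matched noise, the trade-off between energy and safety on a finite horizon reduces to sequential testing of a Brownian drift. It depends on the system only through the uncontrolled safety probability, and under a hard budget it is given by (6). For nondegenerate noise on a compact safe set, the law persists asymptotically at all but countably many levels. Its slope is the best control-to-noise ratio of a compact set and does not depend on the drift.

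Two questions remain open. For degenerate noise with state-dependent coefficients, $\eta_-$ and $\eta_+$ may differ, and we have no general formula for the slope. We also do not know the optimal trade-off when the amplitude of the input is bounded as well as its energy.
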